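\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{a4wide,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proof}{\noindent\textbf{Proof:}}{\hfill$\Box$\medskip}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\CC}{\mathbb C}
\newcommand{\calA}{\mathcal A}
\newcommand{\calL}{\mathcal L}
\newcommand{\calE}{\mathcal E}
\newcommand{\fB}{\mathfrak B}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{dist}_+}

\title{The degree of positive polynomial approximations of the inverse of fractional powers of elliptic M-matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The inverse fractional power $\calA^{-\alpha}$, $0<\alpha<1$, of a symmetric positive definite (SPD) M-matrix is entrywise nonnegative. If $\kappa$ is the condition number, Chebyshev expansions approximate it to a fixed accuracy with degree $O(\sqrt\kappa)$, but need not be nonnegative. The binomial series is nonnegative, but needs degree of order $\kappa$. We study the least degree compatible with positivity when $\calA$ is the standard finite difference matrix of $-\nabla\cdot(a\nabla)+q_0$ on a cube in $\R^d$, with Dirichlet conditions, a constant $q_0\ge0$ and an arbitrary coefficient $1\le a\le K$.

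For every $d$ and $K$ we construct nonnegative approximations of relative accuracy $\eps$ and degree $O(\kappa^\Gamma\log(1/\eps))$, where $\Gamma<1$. For a fixed continuous coefficient every $\Gamma>1/2$ is possible. For $d=1$ and fixed $\eps<1/2$ we find the exact exponent: the worst-case degree is $\kappa^{\gamma(K)+o(1)}$, where $\gamma(K)$ is given by an extremal problem for Floquet exponents. It satisfies $\gamma(K)-1/2\asymp(K-1)^2$ as $K\to1$ and $1-\gamma(K)\asymp(\log K)^{-1/2}$ as $K\to\infty$.
\end{abstract}

\section{Introduction}\label{s1}

Fractional powers of elliptic operators model anomalous diffusion. Their inverses map nonnegative sources to nonnegative solutions, and a numerical method should do the same. Consider the problem
\begin{equation}\label{pde}
\bigl(-\nabla\cdot(a\nabla)+q_0\bigr)^\alpha u=f\quad\text{in }(0,1)^d,\qquad 0<\alpha<1,
\end{equation}
where the power is defined spectrally, with homogeneous Dirichlet conditions. Here $q_0\ge0$ is a constant and $1\le a\le K$. We call $K$ the contrast. The $(2d+1)$-point scheme leads to a system $\calA^\alpha\mathbf u=\mathbf f$ with a normalized SPD M-matrix $\calA$, whose spectrum lies in $[1/\kappa,1]$. Four approaches to the approximation of $\calA^{-\alpha}$ are relevant here.

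\begin{itemize}
\item[\bf A1] Rational approximations.

Harizanov and Margenov \cite{HM} proved that the diagonal best uniform rational approximations of \cite{HLMMV} are entrywise nonnegative for every normalized SPD M-matrix; see also \cite{HLMMP}. Each pole costs one linear solve. It is argued informally in \cite[Section 3]{HM} that polynomial techniques, which use only products with $\calA$, can hardly be expected to preserve positivity.

\item[\bf A2] Polynomials without a sign constraint.

Degree $O(\sqrt\kappa\log(1/\eps))$ gives relative accuracy $\eps$; see \cite{SV}. The sign of entries smaller than the error is not controlled. For $q_0=0$ this is harmless, since all entries of $\calA^{-\alpha}$ exceed a fixed negative power of $\kappa$. For large $q_0$, as in singularly perturbed problems and short implicit time steps, most entries are exponentially small.

\item[\bf A3] Polynomials that are positive for all M-matrices.

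These are the nonnegative combinations of powers of $I-\calA$; compare \cite{BC,MW}. The truncated binomial series is an example. In this class the degree has to grow linearly with $\kappa$.

\item[\bf A4] Orthogonal polynomials in homogeneous media.

Legendre and Gegenbauer polynomials were proposed in \cite{MBA,SSMA} for monotone explicit time stepping. Tan, Aslam and Bertozzi \cite{TAB} proved their monotonicity for the constant coefficient heat equation, with periodic conditions or without boundary.
\end{itemize}

We ask how much of the acceleration in A2 is compatible with positivity in non homogeneous media. Let $n_d(K,\kappa,\eps)$ be the least $n$ such that every matrix $\calA$ as above, on any uniform grid and for any $q_0\ge0$, has a real polynomial $p$ of degree at most $n$ with
\begin{equation}\label{goal}
p(\calA)\ge0\ \text{ entrywise},\qquad \|p(\calA)-\calA^{-\alpha}\|\le\eps\|\calA^{-\alpha}\|.
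\end{equation}
The norm is the spectral norm, $0<\eps<1/2$, and $p$ may depend on $\calA$. We prove the following.

\begin{itemize}
\item For all $d$ and $K$ there is $\Gamma<1$ with $n_d(K,\kappa,\eps)\le C\kappa^\Gamma\log(1/\eps)$. One can take $\Gamma=1/2$ if $K=1$, and $\Gamma\to1/2$ as $K\to1$. For the discretizations of one continuous coefficient, of any contrast, every $\Gamma>1/2$ is possible (Theorem \ref{thmA}).
\item For $d=1$ and fixed $\eps$ we have $n_1(K,\kappa,\eps)=\kappa^{\gamma(K)+o(1)}$, with $\gamma(K)$ as in Definition \ref{defgamma}. This exponent lies strictly between $1/2$ and $1$ for every $K>1$, and we find the order in which it approaches both values (Theorem \ref{thmB}).
\end{itemize}

We know of no earlier bound of the form $\kappa^\Gamma$, $\Gamma<1$, for this class of matrices. The main tool taken from the literature is the two-sided Gaussian estimate of \cite{De,DHS1,DHS2}.

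Section \ref{s2} introduces the matrices and their heat kernels. Section \ref{s3} gives sufficient conditions for positive approximations of low degree. They are verified in arbitrary dimension in Section \ref{s4}. The exact exponent for $d=1$ is the subject of Section \ref{s5}, and Section \ref{s6} lists what remains open.

\section{Elliptic M-matrices and their heat kernels}\label{s2}

Let $\Omega=\{1,\dots,L\}^d$, and let $|x-y|$ be the $\ell^1$ distance. Given conductances $a_{xy}=a_{yx}\in[1,K]$ on the edges of $\Z^d$, put
$$
(\calL u)(x)=\sum_{|y-x|=1}a_{xy}\bigl(u(x)-u(y)\bigr),\qquad x\in\Omega,\quad u=0\text{ outside }\Omega.
$$
For $q\ge0$, which corresponds to $q_0/(L+1)^2$, define
$$
B=\frac{\calL}{4dK},\qquad P=I-B,\qquad \calA=\frac{\calL+qI}{4dK+q}=I-\vartheta P,\qquad \vartheta=\frac{4dK}{4dK+q}.
$$
The set of all such $B$, for all $L$, is denoted by $\fB_d(K)$. Inequalities between matrices are entrywise. We have $P\ge0$ and $P(x,x)\ge1/2$, and the spectrum of $B$ lies in $(0,1]$. A polynomial of degree $n$ in $B$ has zero entries for $|x-y|>n$.

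Let $\Lambda_1$ be the least eigenvalue of $\calA$. Then $1/\Lambda_1$ is the condition number up to a factor $2K$, and $n_d(K,\kappa,\eps)$ refers to all $\calA$ with $1/\Lambda_1\le\kappa$. Let $1/\kappa_0$ be the least eigenvalue of $B$. Then $1/\Lambda_1\le\kappa_0$ and $2\le\kappa_0\le CL^2$. In Sections \ref{s2}--\ref{s4}, constants may depend on $d$, $\alpha$ and an upper bound for $K$. They never depend on $L$, $q$ or the individual matrix.

Let $\psi>0$ be the Perron vector of $P$, and set
$$
V(x,r)=\sum_{y\in\Omega,\ |y-x|\le r}\psi(y)^2,\qquad
W_t(x,y)=\frac{\psi(x)\psi(y)}{\sqrt{V(x,\sqrt t)\,V(y,\sqrt t)}} .
$$

\begin{proposition}[\cite{De,DHS1,DHS2}]\label{gauss}
We have $V(x,2r)\le CV(x,r)$ for $r>0$. For integers $t\ge1$ and $r=|x-y|$,
\begin{equation}\label{G}
c\,e^{-Cr^2/t}\,W_t(x,y)\le P^t(x,y)\le C\,e^{-cr^2/t}\,W_t(x,y),
\end{equation}
where the lower bound requires $r\le t\le\kappa_0$.
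\end{proposition}

Indeed, the weighted lattice satisfies the parabolic Harnack inequality \cite{De}, and cubes are inner uniform with constants depending only on $d$. Hence the Doob transform $P(x,y)\psi(y)/((1-1/\kappa_0)\psi(x))$ satisfies this inequality with uniform constants; see \cite[Section 8]{DHS1} and \cite[Sections 5, 6]{DHS2}. For a lazy chain this implies doubling and two-sided Gaussian bounds \cite{De}. These give \eqref{G}, because $(1-1/\kappa_0)^t\ge1/4$ for $t\le\kappa_0$.

By doubling, we can fix an integer $\nu\ge d$ such that
\begin{equation}\label{W}
W_t\le W_s\le C(t/s)^{\nu-1}W_t,\qquad 1\le s\le t .
\end{equation}

\begin{lemma}\label{kernel}
If $T\ge1$ and $|f(\lambda)|\le(1+T\lambda)^{-\nu}$ on $[0,1]$, then $|f(B)(x,y)|\le CW_T(x,y)$.
\end{lemma}
\begin{proof}
Let $\mu_x$ be the spectral measure of $B$ at the unit vector $e_x$. For integers $t\ge1$ we have $\mu_x([0,1/(2t)])\le2P^t(x,x)\le CW_t(x,x)$. The total mass is $1\le 2P(x,x)\le CW_1(x,x)$. By \eqref{W}, $\mu_x([0,\lambda])\le C(1+T\lambda)^{\nu-1}W_T(x,x)$. Dyadic summation gives $\int|f|\,d\mu_x\le CW_T(x,x)$. The Cauchy--Schwarz inequality then gives the claim for $x\ne y$.
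\end{proof}

We use the normalized Gegenbauer polynomials $g_k(\lambda)=C_k^{(2\nu)}(1-\lambda)/C_k^{(2\nu)}(1)$. By Laplace's integral and \cite[(7.33.6)]{Sz},
\begin{equation}\label{geg}
g_k(1-\cos\theta)=\mathbb E(\cos\theta+iU\sin\theta)^k,\qquad
|g_k(\lambda)|\le\min\{1,\,C(1+k^2\lambda)^{-\nu}\}\ \text{ on }[0,1].
\end{equation}
Here $U$ has density proportional to $(1-u^2)^{2\nu-1}$ on $[-1,1]$. The next lemma is a weighted version of Carne's truncation of powers \cite{Ca}.

\begin{lemma}\label{trunc}
For an integer $t\ge1$ and a real $n>0$ there is a nonnegative combination $h_{t,n}$ of the $g_k$, $k\le n$, such that on $[0,1]$
$$
|h_{t,n}|\le1,\qquad |(1-\lambda)^t-h_{t,n}(\lambda)|\le Ce^{-n^2/(8t)}(1+n^2\lambda)^{-\nu}.
$$
\end{lemma}
\begin{proof}
The three-term recurrence gives $(1-\lambda)^t=\sum_kc_kg_k(\lambda)$ with $c_k\ge0$ and $\sum c_k=1$. Keep the terms with $k\le n$. At $1-\lambda=\cosh\sigma$, the event $U\ge1/2$ in Laplace's integral gives $g_k\ge ce^{k\sigma/2}$. Therefore $\sum_{k>n}c_k\le Ce^{t\sigma^2/2-n\sigma/2}$. Take $\sigma=n/(2t)$ and use \eqref{geg}.
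\end{proof}

\section{Positive approximations of the inverse of fractional powers}\label{s3}

We first show that it is enough to find nonnegative polynomials that spread mass over the right distance. They need not approximate anything.

\begin{definition}
A real polynomial $b$ is a $(T,c_0)$-bump for $B$ if $|b|\le1$ on $[0,1]$, $b(B)\ge0$, and $b(B)(x,y)\ge c_0W_T(x,y)$ for $|x-y|\le\sqrt T$. A family $\fB\subset\fB_d(K)$ admits the exponent $\gamma$ if there are $c_0,C_0>0$ such that every $B\in\fB$ has a $(T,c_0)$-bump of degree at most $C_0T^\gamma$ for each $1\le T\le\kappa_0$.
\end{definition}

\begin{lemma}\label{chain}
There is $C_1=C_1(c_0)\ge1$ such that every $(T,c_0)$-bump with $T\ge1$ satisfies
$$
b(B)^k(x,y)\ge e^{-C_1k}W_T(x,y)\qquad\text{for }k\ge1,\quad |x-y|\le k\sqrt T/4 .
$$
\end{lemma}
\begin{proof}
Choose $x=x_0,\dots,x_k=y$ in $\Omega$ with steps at most $\lceil\sqrt T/4\rceil$. In the matrix product keep only the indices $z_i$ with $|z_i-x_i|\le\sqrt T/4$. Consecutive indices are then within distance $\sqrt T$. The entry is thus at least
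$$
c_0^k\,W_T(x,y)\prod_{i=1}^{k-1}\sum_{z_i}\frac{\psi(z_i)^2}{V(z_i,\sqrt T)} .
$$
Each sum is at least $V(x_i,\sqrt T/4)/V(x_i,2\sqrt T)\ge c$.
\end{proof}

A fixed power of a bump is therefore a bump at any comparable larger scale, and $1-\lambda$ is a bump at scale $1$. So, to prove that a family admits an exponent, \emph{it suffices to treat a fixed geometric sequence of scales $T_j\le c\kappa_0$}.

\begin{proposition}\label{suff}
If $\fB$ admits the exponent $\gamma\ge1/2$, then for all $B\in\fB$, $q\ge0$ and $0<\eps\le1/2$ there is a polynomial of degree at most $C\Lambda_1^{-\gamma}\log(1/\eps)$ satisfying \eqref{goal}. Here $C$ also depends on $c_0$ and $C_0$.
\end{proposition}
\begin{proof}
Put $\kappa=1/\Lambda_1$ and $\ell=\log(1/\eps)$. We have $\calA^{-\alpha}=\sum_{t\ge0}w_t\vartheta^tP^t$ with $w_t=(\alpha)_t/t!>0$. Since $\|\vartheta P\|=1-1/\kappa\le(1-\frac1{2\kappa})^2$, the terms with $t>6\kappa\ell$ contribute at most $(2\kappa)^\alpha\eps^3\le\eps\kappa^\alpha/2$ in norm.

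For $1\le t\le6\kappa\ell$ let $T=\min(t,\kappa)$, and let $b$ be the bump at scale $T$. With a large constant $A$, set
$$
n=A\ell\sqrt T,\qquad k=\lceil4A\ell\rceil,\qquad p_t=h_{t,n}+e^{-A\ell}\,b^k .
$$
Since $P^t\ge0$, Lemmas \ref{kernel} and \ref{trunc} give $h_{t,n}(B)\ge-Ce^{-A^2\ell/48}W_T$. This matrix vanishes for $|x-y|>n$. For $|x-y|\le n$, the second term of $p_t(B)$ is at least $e^{-CA\ell}W_T$ by Lemma \ref{chain}. Hence, for $A$ large, $p_t(B)\ge0$ and $\|p_t(B)-P^t\|\le2e^{-A\ell}$.

Now replace $P^t$ by $p_t(B)$ in the truncated series. As $\sum_{t\le6\kappa\ell}w_t\le C(\kappa\ell)^\alpha$, this adds an error at most $\eps\kappa^\alpha/2$ for $A$ large. The degree is at most $C\ell\kappa^\gamma$.
\end{proof}

The second condition turns approximate positivity into exact positivity. Let $\dist(Y)$ be the distance, in the spectral norm, from $Y$ to the entrywise nonnegative matrices.

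\begin{definition}
A profile of order $\gamma\in[1/2,1)$ is an entire function $F$, real on $\R$, with
$$
F(0)=1,\qquad |F(\lambda)|\le\frac1{1+c\lambda}\quad(\lambda\ge0),\qquad
|F(\xi^2)|\le Ce^{C|\im\xi|^{2\gamma}}\quad(\xi\in\CC).
$$
\end{definition}

\begin{proposition}\label{transfer}
Let $F$ be a profile of order $\gamma$, let $\gamma'>\gamma$, and fix $d$ and $\bar K$. There is $\delta>0$ with the following property. If $K\le\bar K$, $\fB\subset\fB_d(K)$, and for some $T_*$
\begin{equation}\label{almost}
\dist(F(TB))\le\delta\qquad\text{for all }B\in\fB,\quad T_*\le T\le\kappa_0/T_*,
\end{equation}
then $\fB$ admits the exponent $\gamma'$.
\end{proposition}
\begin{proof}
We may enlarge $T_*$ freely. By \eqref{G}, fix $c_0$ such that $P^t\ge6c_0W_T$ on $|x-y|\le\sqrt T$ whenever $1\le T\le t\le2T\le\kappa_0$.

\emph{Step 1: normalization.} Note that $F'(0)<0$. As $l\to\infty$, the profiles $F(\lambda/(l|F'(0)|))^l$ converge to $e^{-\lambda}$ locally uniformly. For $l>\nu$ they are bounded by $C(1+\lambda)^{-\nu-1}$ on $[0,\infty)$. Passing to such a power replaces $\delta$ in \eqref{almost} by $(1+\delta)^l-1$ and changes $T_*$. We may thus assume that, for all large integers $T$,
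$$
|F(T\lambda)-(1-\lambda)^T|\le\delta_0(1+T\lambda)^{-\nu}\quad\text{on }[0,1],
$$
with $\delta_0$ as small as we wish. By Lemma \ref{kernel} we can then arrange that
\begin{equation}\label{core}
P^\tau F(TB)P^\tau\ge5c_0W_T\quad\text{on }|x-y|\le\sqrt T,\qquad\text{if }0\le2\tau\le T\le\kappa_0/2 .
\end{equation}

\emph{Step 2: an almost nonnegative polynomial.} Let $m$ be large. Constants below do not depend on $m$. Put $\sigma=m^{1/(2\gamma)}$ and $\delta=e^{-m}$, and let $T\ge m^2$ be an integer in the range of \eqref{almost}. The even periodic function $F(T\sin^2(\theta/2))$ is bounded by $Ce^{Cm}$ in the strip $|\im\theta|\le\sigma/\sqrt T$.

By Akhiezer's theorem \cite{Ak}, a real $2\pi$-periodic function that is analytic and bounded by $1$ for $|\im\theta|<y$ is within $(8/\pi)e^{-ny}$ of a trigonometric polynomial of degree less than $n$. So, with $R=C_2m/\sigma\ge4$, there is a polynomial $f$ of degree at most $R\sqrt T$ with $|f(\lambda)-F(T\lambda)|\le e^{-m}$ on $[0,1]$. Put
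$$
\tau=\lfloor T/m\rfloor,\qquad \chi_T=h_{2\tau,\,4\sqrt T}\cdot f .
$$
Then $\deg\chi_T\le2R\sqrt T$ and $|\chi_T|\le2$ on $[0,1]$. Lemma \ref{trunc} gives
$$
|\chi_T(\lambda)-(1-\lambda)^{2\tau}F(T\lambda)|\le Cm^\nu e^{-m}(1+T\lambda)^{-\nu}.
$$
Write $F(TB)=Y+E$ with $Y\ge0$ and $\|E\|\le e^{-m}$. Then $P^\tau YP^\tau\ge0$, while
$$
|P^\tau EP^\tau(x,y)|\le e^{-m}\sqrt{P^{2\tau}(x,x)P^{2\tau}(y,y)}\le Cm^\nu e^{-m}W_T(x,y).
$$
With Lemma \ref{kernel} and \eqref{core} we obtain, for large $m$,
\begin{equation}\label{chi}
\chi_T(B)\ge-e^{-m/2}W_T\ \text{ everywhere},\qquad \chi_T(B)\ge4c_0W_T\ \text{ on }|x-y|\le\sqrt T .
\end{equation}

\emph{Step 3: covering the negative entries.} Let $C_1=C_1(c_0)$ be as in Lemma \ref{chain}. Put $k=\lfloor m/(2C_1)\rfloor$ and $s=\lfloor k/(8R)\rfloor\asymp\sigma$. With a large integer $T_0$ and $T_j=T_0s^{2j}$, define
$$
b_0=(1-\lambda)^{T_0},\qquad b_{j+1}=\tfrac14\chi_{T_{j+1}}+\tfrac12b_j^k ,
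$$
as long as the scales do not exceed $\kappa_0/T_*$. The polynomial $b_0$ is a $(T_0,c_0)$-bump. Suppose that $b_j$ is a $(T_j,c_0)$-bump. The matrix $\chi_{T_{j+1}}(B)$ is supported in $|x-y|\le2Rs\sqrt{T_j}\le k\sqrt{T_j}/4$. There $b_j(B)^k\ge e^{-m/2}W_{T_{j+1}}$, by Lemma \ref{chain} and \eqref{W}. By \eqref{chi}, $b_{j+1}$ is a $(T_{j+1},c_0)$-bump.

Induction also gives $\deg b_j\le T_0k^j$. So $\fB$ admits the exponent $\log k/(2\log s)$, which tends to $\gamma$ as $m\to\infty$.
\end{proof}

\section{Analysis of a class of positive polynomials in arbitrary dimension}\label{s4}

We begin with arbitrary coefficients. The Gaussian bounds imply that a small multiple of $P^t$ can be subtracted from $P^{Mt}$ without creating negative entries. After normalization, the difference advances time by slightly more than $Mt$. The next lemma shows that this gain can be repeated at every scale.

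\begin{lemma}\label{iterate}
For every $d$ and $K$ there are an odd integer $M\ge5$, an integer $T_0$ and $\theta\in(0,1/2)$ with the following property. Put
$$
Q(z)=\frac{z^M-\theta z}{1-\theta},\quad \mu=Q'(1)>M,\quad b_0=(1-\lambda)^{T_0},\quad b_{j+1}=Q(b_j),\quad T_j=T_0\mu^j .
$$
Then $b_j$ is a $(T_j,c)$-bump for every $B\in\fB_d(K)$ with $2MT_j\le\kappa_0$.
\end{lemma}
\begin{proof}
Write $r=|x-y|$ and $t_j=\lceil T_j\rceil$. Choose $M$ so large that the exponent in the lower bound \eqref{G} at time $Mt$ is at most half of that in the upper bound at time $t$. By \eqref{W}, there is $A\ge1$ with
\begin{equation}\label{harn}
P^t(x,y)\le\tfrac12A\,e^{-2r/\sqrt t}\,P^{Mt}(x,y)\qquad\text{for all }x,y,\quad 1\le t\le\kappa_0/M .
\end{equation}

\emph{Step 1: a scalar estimate.} We claim that for every $\delta>0$, if $\theta$ is small and $T_0$ is large,
\begin{equation}\label{close}
|b_j(\lambda)-(1-\lambda)^{t_j}|\le\delta(1+T_j\lambda)^{-\nu}\qquad\text{for all }j\ge0,\ \lambda\in[0,1].
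\end{equation}
For bounded $u\ge0$ and small $\theta$ we have $-\log Q(e^{-u})=\mu u\,(1+O(\theta u))$. If $T_j\lambda\le U$, then $\sum_{i\le j}T_i\lambda\le2U$. Induction therefore gives
\begin{equation}\label{local}
-\log b_j(\lambda)=T_j\lambda\,\bigl(1+O_U(\theta+1/T_0)\bigr),\qquad T_j\lambda\le U .
\end{equation}

Next, $|Q(z)|\le|z|\max(z^{M-1},2\theta)$ on $[-1,1]$. In particular $|b_j|\le1$. Suppose that $T_j\lambda\ge1$, and let $i$ be the first index with $T_i\lambda\ge1$. Then $|b_i(\lambda)|\le e^{-T_i\lambda/2}$. This is clear for $i=0$, and otherwise follows from \eqref{local} with $U=2M\ge\mu$. Assume that $2\theta\le(2M)^{-\nu-1}$. After a bounded number of further steps, each step multiplies the modulus by at most $(2M)^{-\nu-1}$. Hence
$$
|b_j(\lambda)|\le Ce^{-T_i\lambda/2}(T_i/T_j)^{\nu+1}\le C(T_j\lambda)^{-\nu-1},
$$
with $C$ independent of $\theta$ and $T_0$. This proves \eqref{close} for $T_j\lambda\ge U$ if $U$ is large. The remaining range is covered by \eqref{local}.

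Put $S_j=b_j(B)$. By \eqref{close} and Lemma \ref{kernel},
\begin{equation}\label{close2}
|S_j-P^{t_j}|+|S_j^M-P^{Mt_j}|\le C\delta\,W_{T_j}\quad\text{entrywise}.
\end{equation}

\emph{Step 2: an inequality that reproduces itself.} Define $R$ by $e^R=2^{M+1}A^M$. Take $\theta\le1/(2A)$ and $T_0\ge R^2$. We prove by induction that
\begin{equation}\label{ind}
0\le S_j(x,y)\le A\,e^{-r/\sqrt{T_j}}\,S_j^M(x,y)\qquad\text{for all }x,y .
\end{equation}
The case $j=0$ follows from \eqref{harn}. If \eqref{ind} holds for $j$, then $0\le\theta S_j\le\frac12S_j^M$, and so
$$
0\le\tfrac12S_j^M\le S_{j+1}\le2S_j^M .
$$
Multiply $M$ copies of \eqref{ind} and use the triangle inequality. Since $T_{j+1}\ge4T_j$, we get, at the entry $(x,y)$,
$$
S_{j+1}\le2A^Me^{-r/\sqrt{T_j}}S_j^{M^2}\le e^R\,e^{-2r/\sqrt{T_{j+1}}}\,S_{j+1}^M .
$$
This proves \eqref{ind} for $j+1$ when $r\ge R\sqrt{T_{j+1}}$.

For smaller $r$, the entries of $P^{t_{j+1}}$ and $P^{Mt_{j+1}}$ are at least $c(R)W_{T_{j+1}}$, by \eqref{G}. The number $R$ does not depend on $\theta$ or $T_0$. We can thus choose $\delta$ so that the relative errors in \eqref{close2} are at most $1/4$ in this range. Then \eqref{harn} gives \eqref{ind}, with $5A/6$ in place of $A$. The induction is complete.

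Finally, \eqref{G} and \eqref{close2} give $S_j\ge cW_{T_j}$ for $r\le\sqrt{T_j}$.
\end{proof}

For homogeneous media we need a version of the results in A4 that allows Dirichlet conditions in every dimension. We derive it from Schoenberg's theorem \cite{Sch} that $C_k^{(\omega)}(u\cdot v)$ is a positive definite kernel on the unit sphere of $\R^{2\omega+2}$.

\begin{lemma}\label{homog}
If all conductances of $B\in\fB_d(K)$ are equal, then $g_k(B)\ge0$ for $k\le L$.
\end{lemma}
\begin{proof}
Let $X$ be half the adjacency matrix of a path with $L$ vertices, and let $X_i$ be its copy in direction $i$. Then $P=(1-\theta)I+(\theta/d)\sum_iX_i$ for some $\theta\in(0,1/2]$. Embed $(S^3)^d$ in the unit sphere of $\R^{4d+1}\subset\R^{4\nu+2}$ by
$$
(u_1,\dots,u_d)\mapsto\bigl(\sqrt{1-\theta},\sqrt{\theta/d}\,u_1,\dots,\sqrt{\theta/d}\,u_d\bigr).
$$
It follows that $C_k^{(2\nu)}(1-\theta+(\theta/d)\sum t_i)$, with $t_i=u_i\cdot v_i$, is positive definite on $(S^3)^d$. By the Funk--Hecke formula, it is a nonnegative combination of products $\prod_iU_{j_i}(t_i)$, $j_i\le k$, of Chebyshev polynomials of the second kind.

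It remains to show that $U_j(X)\ge0$ for $j\le L$. We have $U_i(X)e_1=e_{i+1}$ for $i<L$, $U_L(X)=0$, and $U_{L+i}(X)=-U_{L-i}(X)$. The vector $U_j(X)e_x=U_j(X)U_{x-1}(X)e_1$ is the sum of $U_i(X)e_1$ over $i=|j-x+1|,\dots,j+x-1$ in steps of two. Whenever an index $L+i>L$ occurs in this sum, so does $L-i$. All negative terms therefore cancel.
\end{proof}

We can now prove the first main result.

\begin{theorem}\label{thmA}
Let $d\ge1$, $0<\alpha<1$ and $0<\eps<1/2$. The constants $C$ below do not depend on $\kappa\ge1$, $\eps$, $L$ or $q$.
\begin{itemize}
\item[(a)] For every $K\ge1$ there is $\Gamma=\Gamma(d,K)<1$ such that $n_d(K,\kappa,\eps)\le C\kappa^\Gamma\log(1/\eps)$.
\item[(b)] One can take $\Gamma(d,1)=1/2$, and $\Gamma(d,K)\to1/2$ as $K\to1$.
\item[(c)] Let $a:[0,1]^d\to[1,K]$ be continuous, and let the conductances be its values at the edge midpoints of the grid with step $1/(L+1)$. For every $\Gamma>1/2$, all $L$ and all $q\ge0$, there is a polynomial of degree at most $C\Lambda_1^{-\Gamma}\log(1/\eps)$ satisfying \eqref{goal}. Here $C$ also depends on $a$ and $\Gamma$.
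\end{itemize}
\end{theorem}
\begin{proof}
By Proposition \ref{suff}, it suffices to show that each family admits the stated exponent.

(a) The bumps of Lemma \ref{iterate} have degree $T_0M^j$. So $\Gamma=\log M/\log\mu<1$ is admitted. We increase it to $1/2$ if necessary.

(b) Let $K=1$, and let $R$ be a large constant. By Lemmas \ref{kernel}, \ref{trunc} and \ref{homog}, $h_{T,R\sqrt T}$ is a bump for integers $T\le c\kappa_0$. This gives $\Gamma=1/2$.

For the rest of the proof take $F(\lambda)=\mathbb E\cos(U\sqrt{2\lambda})$, with $U$ as in \eqref{geg}. This Bessel function is a profile of order $1/2$. With $n=\lfloor\sqrt T\rfloor$, it follows from \eqref{geg} that
\begin{equation}\label{MH}
\sup_{[0,1]}|g_n(\lambda)-F(T\lambda)|\to0\qquad(T\to\infty).
\end{equation}
Suppose that the conductances of $B'$ lie in $[a_0/(1+\eta),a_0]$, and let $B_0$ have the constant conductance $a_0\le K$. Comparison of quadratic forms gives $\|(I+TB')^{-1}-(I+TB_0)^{-1}\|\le\eta$. On $[0,\infty)$, the function $F$ is a uniform limit of polynomials in $(1+\lambda)^{-1}$. So $\|F(TB')-F(TB_0)\|\to0$ as $\eta\to0$, uniformly in $T$, $L$ and $B'$.

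By \eqref{MH} and Lemma \ref{homog}, both $\dist(F(TB'))$ and $\dist(g_n(B'))$ are then as small as we wish, provided that $\eta$ is small, $T$ is large and $n\le L$. Proposition \ref{transfer} with $\bar K=2$ completes the proof of (b).

(c) Let $Y=g_n(B)$. Tile $\Z^d$ by cubes of side $An$, and consider the block diagonal part of $Y$. Each block depends only on the conductances within distance $n+1$ of its cube. Fix $A$ and $\eta$, and let $T\le\kappa_0/T_*$ with $T_*$ large. Then $n/L$ is small. By uniform continuity, each block is a block of some $g_n(B')$ with $B'$ as above. So the block diagonal part has small $\dist$.

The same holds for its average $\bar Y$ over all translates of the tiling. We have
$$
\bar Y(x,y)=Y(x,y)\prod_{i=1}^d\Bigl(1-\frac{|x_i-y_i|}{An}\Bigr)_+,
\qquad\text{that is,}\qquad \bar Y=\int D_\xi YD_\xi^*\,d\pi(\xi).
$$
Here $D_\xi=\operatorname{diag}(e^{i\xi\cdot x/(An)})$, and $\pi$ is the product Fej\'er probability measure on $\R^d$. Since $\|Y\|\le1$ and $Y$ vanishes for $|x-y|>n$, Bernstein's inequality gives $\|D_\xi YD_\xi^*-Y\|\le\min(2,|\xi|/A)$. Thus $\|\bar Y-Y\|\to0$ as $A\to\infty$, uniformly in $n$ and $B$.

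Choose first $A$, then $\eta$, then $T_*$. By \eqref{MH}, condition \eqref{almost} holds for any prescribed $\delta$, and Proposition \ref{transfer} applies.
\end{proof}

Two remarks follow from the construction. Adding the constant $\eps\Lambda_1^{-\alpha}$ to $p$ makes $p(\calA)$ positive definite and at most doubles the error bound. The approximation is then doubly nonnegative, like those of \cite{HM}.

Also, the polynomials $b_j=1-T_j\lambda+O(\lambda^2)$ of Lemma \ref{iterate} depend only on $d$ and $K$. They define first order explicit schemes for the heat equation with $n$ stages and time step of order $n^{1/\Gamma}h^2$, where $h=1/(L+1)$ and $\Gamma=\log M/\log\mu$. These schemes preserve positivity for all coefficients of contrast $K$, as long as the step is below a constant depending on $d$ and $K$.

\section{The exact exponent in one dimension}\label{s5}

Let $a:\R\to[1,K]$ be measurable and periodic. We use the following standard facts from Floquet theory; see \cite{We}. For $s\in\CC\setminus(-\infty,0]$, the equation $(au')'=su$ has solutions $u_\pm$ that are multiplied by $e^{\pm\varphi(s)}$ over one period. The Floquet exponent $\varphi$ is analytic, has positive real part, and increases from $0$ to $\infty$ on $(0,\infty)$. If $G$ is the Green function on $\R$, then
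\begin{equation}\label{dos}
\varphi'(s)=\int_{\rm period}G(s;x,x)\,dx=\int_{[0,\infty)}\frac{d\varrho(\lambda)}{s+\lambda},\qquad\varrho\ge0 .
\end{equation}
Nonzero functions of this form are called Stieltjes functions. A dilation of $x$ preserves the class of coefficients and multiplies $s$ by a positive number. Complex powers are principal, and $H=\frac12\log K$.

\begin{definition}\label{defgamma}
Let $\calE(K)$ be the set of $\gamma\in(0,1)$ for which there are a periodic coefficient $1\le a\le K$, a point $s\in\CC\setminus(-\infty,0]$ and a number $s_0>0$ such that
\begin{equation}\label{E}
\re\varphi(s)\le\varphi(s_0)\qquad\text{and}\qquad\re s^\gamma>s_0^\gamma .
\end{equation}
The critical exponent is $\gamma(K)=\sup\calE(K)$.
\end{definition}

We first estimate $\gamma(K)$, and then show that it governs the degree. We shall repeatedly use the identity
\begin{equation}\label{power}
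\frac d{d\tau}\re(1+i\tau)^\beta=-\beta\,|1+i\tau|^{\beta-1}\sin\bigl((\beta-1)\arctan\tau\bigr).
\end{equation}

\begin{lemma}\label{riccati}
Let $\ell_a$ be the integral of $a^{-1/2}$ over a period. For $s>0$,
$$
\ell_a\sqrt s\le\varphi(s)\le\ell_a\sqrt s\,\cosh H,\qquad 2s\varphi'(s)\le\varphi(s)\le(2+H)\,s\varphi'(s).
$$
\end{lemma}
\begin{proof}
All integrals are over a period. The functions $m_\pm=\pm au_\pm'/u_\pm$ are positive and periodic, and $\pm m_\pm'=s-m_\pm^2/a$. Hence $\sqrt s\le m_\pm\le\sqrt{Ks}$ and $\varphi=\int m_\pm/a=\int s/m_\pm$. Averaging the two expressions gives
$$
\varphi=\sqrt s\int a^{-1/2}\cosh\log\bigl(m_+/\sqrt{as}\bigr),
$$
which proves the first claim. For the second, put
$$
X=\frac s{m_+}+\frac s{m_-},\quad Y=\frac{m_++m_-}a,\quad t=\frac{m_+-m_-}{m_++m_-},\quad v=\log\frac{m_+m_-}{s\sqrt K}.
$$
Then $|v|\le H$, $t'=\frac12(1-t^2)(X-Y)$ and $v'=-t(X+Y)$. Also $(1-t^2)X=4s/(m_++m_-)=4sG(s;x,x)$. Since $\int t'=0$, we get
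$$
\int(X+Y)=4\varphi,\qquad\int(1-t^2)(X+Y)=8s\varphi' .
$$
The difference of these integrals is $\int t^2(X+Y)=\int vt'$, which lies in $[0,4Hs\varphi']$.
\end{proof}

\begin{lemma}\label{size}
We have $\gamma(1)=1/2$, and $1/2<\gamma(K)<1$ for $K>1$. Moreover, $\gamma(K)-1/2\asymp H^2$ as $H\to0$, and $1-\gamma(K)\asymp H^{-1/2}$ as $H\to\infty$.
\end{lemma}
\begin{proof}
Constants in this proof are absolute.

\emph{Lower bounds.} Suppose that $0<\gamma<1+s\varphi''(s)/\varphi'(s)$ for some $s>0$. Then $w\mapsto\varphi(w^{1/\gamma})$ has positive second derivative at $w=s^\gamma$. Its real part strictly decreases when $w$ moves a little vertically. This gives \eqref{E} with $s_0$ slightly less than $s$. Hence
\begin{equation}\label{crit}
\gamma(K)\ge1+s\varphi''(s)/\varphi'(s).
\end{equation}
A constant coefficient gives $\gamma(K)\ge1/2$.

For $K>1$, take $a(x)=x^2$ on $[1,\sqrt K]$ and extend it by reflections. The solutions on this interval are $x^{-1/2\pm\omega}$, where $\omega=\sqrt{s+1/4}$. The off-diagonal entries of the transfer matrix for $(u,au')$ have product $s\sinh^2(H\omega)/\omega^2$. By symmetry, $\cosh\varphi$ is one plus twice this product. Thus
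$$
\sinh(\varphi/2)=\sqrt s\,\sinh(H\omega)/\omega .
$$
For $s=w/H^2$ and $H\to0$ we obtain, locally uniformly in $w$ near the positive axis,
$$
\varphi/2=\sqrt w+\tfrac18H^2\bigl(w^{-1/2}-w^{-1}\tanh\sqrt w\bigr)+O(H^4).
$$
The right side of \eqref{crit} is then $\frac12+H^2(\frac1{8w}+O(w^{-3/2}))+O_w(H^4)$. A fixed large $w$ gives $\gamma(K)\ge\frac12+cH^2$ for small $H$. Since $\gamma(K)$ is nondecreasing, it exceeds $1/2$ for all $K>1$.

As $H\to\infty$, we have $\varphi/2=H\omega+\frac12\log s-\log\omega+O(e^{-H/2})$ on the disc $|s\sqrt H-1|\le1/2$. At its centre $\varphi'\sim2H$ and $\varphi''\sim-5H$. So $\gamma(K)\ge1-CH^{-1/2}$.

\emph{Upper bound for $H\le1$.} The function $f(\sigma)=\varphi(\sigma^2)$ has positive real part for $\re\sigma>0$. By the Herglotz representation and Lemma \ref{riccati}, $h(\sigma)=f(\sigma)-\ell_a\sigma$ satisfies $\re h\ge0$ and $h(1)\le\ell_aH^2$. The function $\re h(1+i\tau)$ is even in $\tau$. The derivative estimates for nonnegative harmonic functions thus give
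$$
\re f(1+i\tau)\ge f(1)-C\ell_aH^2\min(1,\tau^2).
$$
Let \eqref{E} hold with $\gamma>1/2$, and dilate so that $\sqrt s=1+i\tau$. By Lemma \ref{riccati}, $f'\ge2\ell_a/3$ on $(0,\infty)$. Hence $s_0^\gamma\ge1-CH^2\min(1,\tau^2)$. By \eqref{power}, $\re s^\gamma\le1-c(2\gamma-1)\min(1,\tau^2)$. It follows that $\gamma-1/2\le CH^2$.

\emph{Upper bound for all $H$.} Put $D_j(s)=\int(s/(s+\lambda))^jd\varrho$, so that $D_1=s\varphi'$. We claim that
\begin{equation}\label{var}
D_1(s)\le C\sqrt{2+H}\,D_2(s),\qquad s>0 .
\end{equation}
We may take $s=1$. Write $D_j=D_j(1)$ and $u=1/(1+\lambda)$. For $\sigma\le1$ we have $\sigma/(\sigma+\lambda)\le\sigma u+u^2$, so $D_1(\sigma)\le\sigma D_1+D_2$. With $\sigma=1/(2+H)$, Lemma \ref{riccati} gives
$$
\varphi(1)\le(2+H)D_1(\sigma)+\int_\sigma^1D_1(t)\frac{dt}t\le2D_1+2(2+H)D_2 .
$$
For $\Lambda\ge1$, the same lemma and the inequality $\log(1+x)\le x/(1+x)+x^2$ give
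$$
2D_1(\Lambda)\le\varphi(\Lambda)=\varphi(1)+\int\log\bigl(1+(\Lambda-1)u\bigr)\,d\varrho\le\varphi(1)+D_1(\Lambda)+\Lambda^2D_2 .
$$
Therefore $D_1\le D_1(\Lambda)/\Lambda+\Lambda D_2\le\varphi(1)/\Lambda+2\Lambda D_2$. The choice $\Lambda=4\sqrt{2+H}$ proves \eqref{var}.

Now let \eqref{E} hold with $1/\gamma=1+\eta$ and $\eta$ small. Dilate so that $s=(1+i\tau)^{1+\eta}$. Then $s_0<1$. Put $\rho=|s-1|$. By \eqref{power}, $\re(s-1)\ge-C\eta\min(\rho,\rho^2)$. Hence
$$
\re\varphi(s)-\varphi(1)=\int\log|1+u(s-1)|\,d\varrho
\ge\int\bigl[c\min(1,u\rho)^2-C\eta\min(1,\rho)\min(1,u\rho)\bigr]d\varrho .
$$
For $\rho\le1$ the last integral equals $\rho^2(cD_2-C\eta D_1)$. For $\rho>1$ it is at least $cD_2(\rho)-C\eta D_1(\rho)$. By \eqref{var}, both are nonnegative if $\eta\le c/\sqrt{2+H}$, and this contradicts \eqref{E}. So $\gamma(K)\le1-c/\sqrt{2+H}$.
\end{proof}

The next lemma shows that each exponent in $\calE(K)$ forces a large degree. The integration against $z^{-\gamma-1}$ in its proof is a classical device from the theory of entire functions of order less than one; see \cite{Le}.

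\begin{lemma}\label{lower}
Let $\gamma\in\calE(K)$, $d\ge1$ and $0<\eps<1/2$. There is $c>0$ such that $n_d(K,\kappa,\eps)\ge c\kappa^\gamma$ for all large $\kappa$.
\end{lemma}
\begin{proof}
Take $a,s,s_0$ as in \eqref{E}, with period $1$. Increase $s_0$ slightly so that both inequalities are strict. Put $\zeta=s/s_0$, so that $\re\zeta^\gamma>1$. For $l\ge1$, let $\calL_l$ be the $l$-periodic operator on $\Z$ whose conductances are the harmonic means of $a$ over the intervals $(x/l,(x+1)/l)$. Let $\calL_0$ have all conductances equal to $1$.

\emph{Step 1: one polynomial for all periods.} Choose a sequence of conductances on the positive half-line that contains arbitrarily long stretches of each $\calL_l$, $l\ge0$. Use it in the direction $x_1$, and use conductance $1$ in the other directions. Take $q=4dK/(\kappa-1)$, so that $\Lambda_1\ge1/\kappa$ for every $L$. Let $n=n_d(K,\kappa,\eps)$. For each $L$ there is a polynomial $p_L$ of degree at most $n$ with $p_L(\calL)\ge0$ and $\|p_L(\calL)-(I+\calL/q)^{-\alpha}\|\le\eps$.

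Because of the homogeneous stretches, each point of $[0,4]$ is a limit of eigenvalues of $\calL$ as $L\to\infty$. So a subsequence of $p_L$ converges to a polynomial $p$ with
\begin{equation}\label{acc}
|p(\lambda)-(1+\lambda/q)^{-\alpha}|\le\eps\quad\text{on }[0,4].
\end{equation}
A row of $p_L(\calL)$ depends only on the conductances within distance $n+1$. Pass to the limit and sum over the transversal coordinates. This gives $p(\calL_l)\ge0$ for all $l\ge0$.

\emph{Step 2: the homogeneous medium.} Put $f(z)=p(-z)/p(0)$. Since $p(\calL_0)\ge0$, we have $f(2\cosh\sigma-2)=\sum_{j\le n}c_j\cosh j\sigma$ with $c_j\ge0$ and $\sum c_j=1$. Thus $f$ has nonnegative Taylor coefficients, and $|f(z)|\le(2+|z|)^n$. From $1-\cos j\theta\le j^2(1-\cos\theta)$ we also get $f(-\lambda)\ge1-f'(0)\lambda$ on $[0,4]$.

Since $\eps<1/2$, \eqref{acc} gives $f(-Cq)\le1-c$ for suitable constants. Hence $f'(0)\ge c\kappa$, and
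\begin{equation}\label{growth}
f(z)\ge1+c\kappa z,\qquad z\ge0 .
\end{equation}

\emph{Step 3: the periodic media.} The equation $(\calL_l+\sigma/l^2)u=0$ is an Euler scheme for the system $u'=v/a$, $v'=\sigma u$, with local error $O(l^{-2})$. So its Floquet multipliers converge to those of $(au')'=\sigma u$, locally uniformly in $\sigma$.

Given $z>0$, take $l=\lceil\sqrt{s_0/z}\,\rceil$. There is $z_0>0$, independent of $p$ and $\kappa$, such that the following holds for $z\le z_0$. The larger multiplier of $\calL_l+\zeta z$ has a modulus $m>1$ that is less than the larger multiplier of $\calL_l+z$. Let $v$ be the corresponding Floquet solution of $(\calL_l+\zeta z)v=0$. By continuity, for some $z'\in(0,z)$ the equation $(\calL_l+z')h=0$ has a positive Floquet solution with multiplier $m$.

The ratio $|v|/h$ is periodic. Normalize $h$ so that $|v|\le h$, with equality at a point $x$. Since $p(\calL_l)\ge0$,
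$$
|p(-\zeta z)|\,h(x)=|(p(\calL_l)v)(x)|\le(p(\calL_l)h)(x)=p(-z')\,h(x).
$$
As $f$ increases on $[0,\infty)$, we conclude that
\begin{equation}\label{dom}
|f(\zeta z)|\le f(z),\qquad 0<z\le z_0 .
\end{equation}

\emph{Step 4: averaging over the scales.} Put $\mathcal I(\xi)=\int_0^\infty\log|f(\xi z)|\,z^{-\gamma-1}dz$, and write $f(z)=\prod_j(1+w_jz)$. Then
$$
\mathcal I(\xi)=\frac\pi{\gamma\sin\pi\gamma}\sum_j\re(w_j\xi)^\gamma .
$$
For every $w\in\CC$ we have
$$
\re(w\zeta)^\gamma+\re(\bar w\zeta)^\gamma\ge2\re w^\gamma\,\re\zeta^\gamma .
$$
Indeed, equality holds unless $|\arg w|+|\arg\zeta|=\pi+t$ with $t>0$. In that case the difference is $2|w\zeta|^\gamma\sin\gamma\pi\,\sin\gamma t\ge0$. The set of the $w_j$ is symmetric under conjugation, so $\mathcal I(\zeta)\ge\re\zeta^\gamma\,\mathcal I(1)$.

On the other hand, \eqref{dom} and Step 2 give $\mathcal I(\zeta)\le\mathcal I(1)+Cn$. By \eqref{growth}, $\mathcal I(1)\ge c\kappa^\gamma$. Therefore $c(\re\zeta^\gamma-1)\kappa^\gamma\le Cn$.
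\end{proof}

Above the critical exponent, a Mittag-Leffler function gives a positive operator for all coefficients at once. For constant coefficients, positivity of such kernels is known from the theory of the fractional diffusion-wave equation; see \cite{Ke}.

\begin{lemma}\label{ML}
Let $\gamma(K)<\gamma<1$ and $\beta=1/\gamma$. If $N$ is large enough, then
$$
F(\lambda)=\Gamma(N+\beta)\sum_{k\ge0}\frac{(-\lambda)^k}{\Gamma(N+\beta+k\beta)}
$$
is a profile of order $\gamma$. Moreover, $F(t\calL_a)$ preserves positivity for every $t>0$ and every operator $\calL_au=-(au')'$ with measurable $1\le a\le K$, on any interval, with Dirichlet conditions at finite endpoints.
\end{lemma}
\begin{proof}
By dilation we may take $t=1$. For $\lambda\ge0$ and any $w_*>0$, Laplace inversion gives
\begin{equation}\label{brom}
F(\lambda)=\frac{\Gamma(N+\beta)}{2\pi i}\int_{\re w=w_*}\frac{e^ww^{-N}}{w^\beta+\lambda}\,dw .
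\end{equation}
The kernel of $F(\calL_a)$ is the same integral, with the Green function $G(w^\beta;x,y)$ in place of $(w^\beta+\lambda)^{-1}$. By symmetry it suffices to treat $x<y$.

\emph{Step 1: factorization.} Let $v$ solve $(av')'=sv$ with $v(x)=0$ and $(av')(x)=1$. Let $G^x$ be the Dirichlet Green function of the part of the interval to the right of $x$. The Wronskian formulas give
$$
G(s;x,y)=G(s;x,x)\,G^x(s;y,y)/v(y).
$$
Apply this also to the periodic extension of $a|_{(x,y)}$ to $\R$, and let $\varphi$ be its Floquet exponent. We get $e^{-\varphi(s)}=G^x_{\rm per}(s;y,y)/v(y)$. Hence
$$
G(s;x,y)=e^{-\varphi(s)}Z(s),\qquad Z=S_1S_2/S_3,
$$
with Stieltjes functions $S_i$. In the sector $|\arg s|\le\beta\pi/2$, every Stieltjes function satisfies $|S(s)|\ge cS(|s|)$ and $|sS'(s)|\le CS(|s|)$. So $|sZ'/Z|\le C$ there, with $C$ depending only on $\beta$.

\emph{Step 2: the saddle point.} The function $\Psi(w)=w-N\log w-\varphi(w^\beta)$ tends to $+\infty$ at both ends of $(0,\infty)$. Let $w_*$ be a minimum point. Put $s_*=w_*^\beta$ and $J=s_*\varphi'(s_*)$. Then $w_*=N+\beta J$.

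Write $w=w_*(1+i\tau)$ and $s=w^\beta$. Fix $\gamma_0\in(\gamma(K),\gamma)$. Constants below depend only on $\gamma$ and $\gamma_0$. Define $s_0>0$ by $\varphi(s_0)=\re\varphi(s)$. Since $\gamma_0\notin\calE(K)$ and $\beta\gamma_0<1$, \eqref{power} gives
$$
s_0^{\gamma_0}\ge\re s^{\gamma_0}\ge s_*^{\gamma_0}\bigl(1+c\min(1,\tau^2)\bigr).
$$
By \eqref{dos}, $s\varphi'(s)$ is nondecreasing on $(0,\infty)$. So $\varphi(s_0)-\varphi(s_*)\ge J\log(s_0/s_*)$. It follows that
\begin{equation}\label{descent}
\re\Psi(w)-\Psi(w_*)\le-c\,w_*\min(1,\tau^2)-\tfrac N4\log(1+\tau^2).
\end{equation}

For $|s-s_*|\le s_*/2$ and $k=1,2,3$, formula \eqref{dos} gives $|s^k\varphi^{(k)}(s)|\le CJ$. Hence, near $\tau=0$,
$$
\Psi(w)-\Psi(w_*)=-w_*\bigl(A\tau^2+O(|\tau|^3)\bigr),\qquad c\le A\le C .
$$
The lower bound for $A$ comes from \eqref{descent}. By Step 1, $Z(s)/Z(s_*)=\exp O(\log(1+|\tau|))$. Since $w_*\ge N$, Laplace's method yields
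$$
\sqrt{w_*}\int_\R e^{\Psi(w)-\Psi(w_*)}\frac{Z(s)}{Z(s_*)}\,d\tau=\sqrt{\pi/A}+o(1)\qquad(N\to\infty),
$$
uniformly in the interval, $a$, $x$ and $y$. The integral is real, and $Z(s_*)>0$. So the kernel is positive for large $N$.

\emph{Step 3: the profile conditions.} The series gives $F(0)=1$, $F'(0)<0$ and $|F(\lambda)|\le Ce^{C|\lambda|^\gamma}$. Formula \eqref{brom} gives $|F(\lambda)|\le C/(1+|\lambda|)$ in a sector around $[0,\infty)$. If $\xi^2$ is outside this sector, then $|\xi|\le C|\im\xi|$. This proves the required bound on $F(\xi^2)$.

For $a=1$ on $\R$, Step 2 shows that $F(\xi^2)$ is the Fourier transform of a probability density. So $|F(\lambda)|<1$ for $\lambda>0$. Together these facts give $|F(\lambda)|\le(1+c\lambda)^{-1}$ for $\lambda\ge0$.
\end{proof}

The second main result combines these lemmas.

\begin{theorem}\label{thmB}
Let $K\ge1$, $0<\alpha<1$ and $0<\eps<1/2$. Then
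$$
\lim_{\kappa\to\infty}\frac{\log n_1(K,\kappa,\eps)}{\log\kappa}=\gamma(K).
$$
More precisely, $n_1(K,\kappa,\eps)\le C\kappa^\gamma\log(1/\eps)$ for every $\gamma>\gamma(K)$, with $C$ independent of $\kappa$ and $\eps$. For every $\gamma<\gamma(K)$ and every $d$, we have $n_d(K,\kappa,\eps)\ge\kappa^\gamma$ for all large $\kappa$.

The exponent satisfies $\gamma(1)=1/2$, $1/2<\gamma(K)<1$ for $K>1$, and
$$
\gamma(K)-\tfrac12\asymp(K-1)^2\quad(K\to1),\qquad 1-\gamma(K)\asymp(\log K)^{-1/2}\quad(K\to\infty).
$$
\end{theorem}
\begin{proof}
By Lemmas \ref{size} and \ref{lower}, only the upper bound remains. Let $F$ be a profile from Lemma \ref{ML} whose order lies in $(\gamma(K),\min(\gamma,1))$. By Propositions \ref{suff} and \ref{transfer}, it suffices to show that $\dist(F(t\calL))\to0$ as $t\to\infty$, uniformly in $L$ and the conductances.

Let $\calL_a$ act on $(0,L+1)$, with $a=a_{x,x+1}$ on $(x,x+1)$. Define the isometry $\mathcal Jv=\sum_{x\in\Omega}v(x)1_{[x,x+1)}$ from $\R^L$ to $L^2(0,L+1)$. For unit vectors $f,g\in L^2$, put $u=(I+t\calL_a)^{-1}g$ and $v=(I+t\calL)^{-1}\mathcal J^*f$. Let $\tilde v$ be the piecewise linear interpolant of $v$. Then
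$$
(g-u,\tilde v)=t\int au'\tilde v'=\bigl(f-\mathcal Jv,\ \mathcal J(u|_\Omega)\bigr).
$$
The energy estimates give $\|\tilde v-\mathcal Jv\|\le\|\tilde v'\|\le t^{-1/2}$ and $\|\mathcal J(u|_\Omega)-u\|\le\|u'\|\le t^{-1/2}$. Hence $(g,\mathcal Jv)-(f,u)=O(t^{-1/2})$. This means that
$$
\|\mathcal J(I+t\calL)^{-1}\mathcal J^*-(I+t\calL_a)^{-1}\|\le Ct^{-1/2}.
$$
On $[0,\infty)$, the function $F$ is a uniform limit of polynomials in $(1+\lambda)^{-1}$ without constant term. Since $\mathcal J^*\mathcal J=I$, it follows that $\|F(t\calL)-\mathcal J^*F(t\calL_a)\mathcal J\|\to0$ uniformly. The matrix $\mathcal J^*F(t\calL_a)\mathcal J$ is nonnegative by Lemma \ref{ML}.
\end{proof}

\section{Concluding remarks}\label{s6}

The doubt about polynomial methods raised in \cite{HM} has a quantitative answer for problem \eqref{pde}. Positivity does not change the exponent $1/2$ for constant coefficients, and it costs an arbitrarily small power of $\kappa$ for a fixed continuous coefficient. For rough coefficients the worst-case exponent is larger than $1/2$, but it stays below $1$ at every finite contrast and in every dimension. The matrices that force the larger exponent have $q>0$, a grid much longer than $\sqrt\kappa$, and coefficients that oscillate on many scales.

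The exact exponent is found here only for $d=1$, and only as the value of an extremal problem. For $d\ge2$ we have the lower bound $\gamma(K)$ and the upper bound $\Gamma(d,K)$. Both tend to $1/2$ as $K\to1$ and to $1$ as $K\to\infty$, but we do not know whether the true exponent depends on $d$. The factorization of the Green function in Lemma \ref{ML} has no evident analogue in higher dimensions.

The results are asymptotic. The constants have not been optimized, and we have made no numerical tests. Finding positive polynomials that are efficient at moderate $\kappa$ is a separate task. For a given matrix and degree, conditions \eqref{goal} form a linear program in the coefficients of $p$, which gives a way to start.

\end{document}
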